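\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Unp}{Unp}

\title{Why is a projection within normal reach unique?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hauschultz et al.\ showed that a point reached from a manifold by a normal step shorter than the pointwise normal reach has a unique nearest point on the manifold. Their proof argues by contradiction with the angles of a triangle, and needs a further lemma on dual cones to cover arbitrary sets. We prove both versions at once with a single application of the Cauchy--Schwarz inequality. The proof names the nearest point and does not require the set to be closed. The estimate itself goes back to Federer; we show that it suffices alone, at one base point, without the theory in which it is usually embedded.
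\end{abstract}

\section{Reconstructions as nearest points}

The decoder $f:\R^d\to\R^D$ of an autoencoder traces out a set $\M=f(\R^d)$, and the best possible reconstruction of an observation is a point of $\M$ nearest to it. There may be several such points, or none. To tell when there is exactly one, \citet{hauschultz} attach a radius $r_N(\x)$, the \emph{pointwise normal reach}, to each $\x\in\M$. Their main result, Theorem~2.4, guarantees a unique nearest point after any normal step from $\x$ of length less than $r_N(\x)$.

\textbf{But how much geometry does this take?} The original proof supposes that a point $\w$ has two nearest points, selects a competitor $\y$ to $\x$, and drops an altitude in the triangle $\x\y\w$. It compares the two segments of the base, relates two angles by trigonometry, and compares two projections to reach a contradiction. When $\M$ is not a manifold, the last step is a separate result, their Lemma~A.2.

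\textbf{In this paper} we check directly that $\x$ is closer to $\w$ than every other point of $\M$ is. This settles existence and uniqueness together, needs no auxiliary construction or lemma, and reads the same for manifolds and for arbitrary sets. Section~\ref{sec:related} says what the argument owes to earlier work.

\section{Normal reach and the nearest point}

We first recall the definition and then prove the theorem. The two subsections after the proof are by-products and are not needed for it.

\subsection{Defining normal reach}

Let $\M\subset\R^D$ be a $C^1$ submanifold, not necessarily closed, and write $\Unp(\M)$ for the set of points with exactly one nearest point in $\M$. We treat the tangent and normal spaces $T_\x\M$ and $N_\x\M$ as linear subspaces, so the affine normal space is $\x+N_\x\M$. We write $d(\uv,A)=\inf_{\mathbf a\in A}\norm{\uv-\mathbf a}$, and $B_r(\x)$ for the open ball of radius $r\in[0,\infty]$ about $\x$.

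\begin{definition}[\citealp{hauschultz}]\label{def:rn}
For $\x,\y\in\M$ put
\begin{align}\label{eq:R}
R(\x,\y)=\frac{\norm{\y-\x}^2}{2\,d(\y-\x,T_\x\M)},
\qquad
r_N(\x)=\inf_{\y\in\M}R(\x,\y),
\end{align}
with $R(\x,\y)=\infty$ whenever the denominator vanishes.
\end{definition}

The original writes the distance in \eqref{eq:R} as $\norm{P_{N_\x\M}(\y-\x)}$, the length of the orthogonal projection onto the normal space. This is the same number.

\subsection{Uniqueness in one estimate}

The inclusion \eqref{eq:main} below is Theorem~2.4 of \citet{hauschultz}.

\begin{theorem}\label{thm:main}
Let $\x\in\M$, and let $\w\in\x+N_\x\M$ satisfy $\norm{\w-\x}<r_N(\x)$. Then $\x$ is the unique point of $\M$ nearest to $\w$. In particular,
\begin{align}\label{eq:main}
B_{r_N(\x)}(\x)\cap(\x+N_\x\M)\subset\Unp(\M).
\end{align}
\end{theorem}

\begin{proof}
Translate so that $\x=\zero$, and let $\y\in\M\setminus\{\zero\}$. By \eqref{eq:R}, the inequality $\norm{\w}<R(\zero,\y)$ says that $2\norm{\w}\norm{\y-\tv}<\norm{\y}^2$ for some $\tv\in T_\x\M$. Since $\w$ is normal, $\inner{\w}{\tv}\le0$, and so by Cauchy--Schwarz
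\begin{align}\label{eq:chain}
2\inner{\w}{\y}\le2\inner{\w}{\y-\tv}\le2\norm{\w}\norm{\y-\tv}<\norm{\y}^2 .
\end{align}
Hence $\norm{\y-\w}^2=\norm{\y}^2-2\inner{\w}{\y}+\norm{\w}^2>\norm{\w}^2$.
\end{proof}

On a manifold $\inner{\w}{\tv}$ is zero. We used only its sign, so that the same proof covers arbitrary subsets of $\R^D$; the appendix gives the definitions for that case.

\subsection{Can the radius be enlarged?}

On a manifold, $r_N(\x)$ is exactly the distance at which $\x$ can lose its role as the unique nearest point.

\begin{lemma}\label{lem:sharp}
Let $W$ be the set of $\w\in\x+N_\x\M$ for which $\x$ is not the unique nearest point in $\M$. Then $d(\x,W)=r_N(\x)$, where $d(\x,\emptyset)=\infty$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:main} gives $d(\x,W)\ge r_N(\x)$. For the reverse inequality, take $\x=\zero$ and any $\y\in\M$ with $R(\zero,\y)<\infty$. Then $\pv=P_{N_\x\M}\,\y$ is nonzero, and the normal vector
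\begin{align*}
\w=\frac{\norm{\y}^2}{2\norm{\pv}^2}\,\pv
\end{align*}
satisfies $\norm{\w}=R(\zero,\y)$ and $2\inner{\w}{\y}=\norm{\y}^2$. Thus $\norm{\y-\w}=\norm{\w}$, so $\w\in W$ and $d(\x,W)\le R(\x,\y)$. Now take the infimum over $\y$.
\end{proof}

A point of $W$ may still have a unique nearest point elsewhere on $\M$.

\subsection{What if the encoder is inexact?}

A trained encoder minimizes the reconstruction error only approximately. The same estimate bounds the effect of this.

\begin{lemma}\label{lem:stable}
For $\x$ and $\w$ as in Theorem~\ref{thm:main}, and every $\y\in\M$,
\begin{align}\label{eq:stable}
\norm{\y-\w}^2-\norm{\x-\w}^2\ge\left(1-\frac{\norm{\w-\x}}{r_N(\x)}\right)\norm{\y-\x}^2 .
\end{align}
\end{lemma}

\begin{proof}
Take $\x=\zero$. The first two inequalities of \eqref{eq:chain} hold for every $\tv\in T_\x\M$. Therefore
\begin{align*}
2\inner{\w}{\y}\le2\norm{\w}\,d(\y,T_\x\M)\le\norm{\w}\norm{\y}^2/r_N(\x),
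\end{align*}
and the left side of \eqref{eq:stable} equals $\norm{\y}^2-2\inner{\w}{\y}$.
\end{proof}

For instance, if $\norm{\w-\x}\le r_N(\x)/2$, a reconstruction whose squared error is within $\varepsilon$ of optimal lies within $\sqrt{2\varepsilon}$ of $\x$.

\section{Examples}

Three small examples show where the statement and its proof are tight.

\subsection{A circle}

Let $\M\subset\R^2$ be a circle through $\x=\zero$ with center $\cv$ and radius $\rho=\norm{\cv}$. Each $\y\in\M$ satisfies $\norm{\y}^2=2\inner{\cv}{\y}=2\rho\,d(\y,T_\x\M)$, so $r_N(\x)=\rho$. The center is not in $\Unp(\M)$, so the ball in \eqref{eq:main} cannot be replaced by its closure. For $\w=s\cv$ with $0\le s<1$, equality holds in \eqref{eq:stable}.

\subsection{A saturating decoder}\label{sec:tanh}

The decoder $f(z)=(\tanh z,0)$ gives $\M=(-1,1)\times\{0\}$. Here $r_N=\infty$ everywhere, and the theorem places the strip $(-1,1)\times\R$ inside $\Unp(\M)$. Points outside the strip have no nearest point, so the strip is all of $\Unp(\M)$. In particular, a point outside $\Unp(\M)$ need not have two nearest points. An argument that starts from two nearest points must deal with this case separately, whereas the direct proof never meets it.

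\subsection{Two points}\label{sec:two}

Let $\M=\{\zero,\y\}$ with $\y\ne\zero$, a manifold of dimension zero. Every vector is normal at $\zero$, and $r_N(\zero)=\norm{\y}/2$. Theorem~\ref{thm:main} says that $2\inner{\w}{\y}<\norm{\y}^2$ whenever $\norm{\w}<\norm{\y}/2$. Putting $\w=s\uv$ for a unit vector $\uv$ and letting $s$ increase to $\norm{\y}/2$ gives $\inner{\uv}{\y}\le\norm{\y}$. So Cauchy--Schwarz, the only outside fact that the proof uses, is itself a special case of the theorem.

\section{Related work}\label{sec:related}

The quotient $R$, and the idea of expanding a squared distance and bounding the cross term by the distance to the tangent cone, are due to \citet[4.8 and 4.17--4.18]{federer}. This is the closest earlier argument, and \eqref{eq:chain} should be credited to it. His statements differ from Theorem~\ref{thm:main}. His Theorem~4.18 characterizes the reach of a closed set through a bound on $R$ at all base points. His Theorem~4.8(12) concerns a single base point, but assumes that a whole ball around it lies in $\Unp(\M)$, and rests on the earlier parts of his Theorem~4.8. Such balls can be much smaller than $r_N$: in Section~\ref{sec:tanh} their radius is at most $1$. The same expansion of the square underlies the proximal normal inequality of nonsmooth analysis \citep[Chapter~1]{clarke}.

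A second route goes through tangent spheres. The number $R(\x,\y)$ is the radius of the smallest sphere tangent to $\M$ at $\x$ and passing through $\y$ \citep{kolasinski,aamari}, and $1/r_N$ is the \emph{global tangent-point curvature} of \citet{kolasinski}. In the discussion before their Theorem~1.5, they observe for compact manifolds that open tangent balls of radius $r_N(\x)$ miss $\M$. To obtain the theorem this way, one verifies the description of $R$ by spheres, shrinks a tangent ball that meets $\M$, and compares nested tangent balls to pass from emptiness to uniqueness. The first of these three steps already takes the computation \eqref{eq:chain}, and our proof shows that the other two can be dropped.

The distance to the medial axis measured along normals is the \emph{local reach} of \citet{attali}, and \citet{cifuentes} study the Voronoi cell of $\x$ inside its normal space. In the latter language, Lemma~\ref{lem:sharp} measures the distance from $\x$ to the relative boundary of its cell. Its proof is the familiar calculation of where a ray meets a bisector, found for example in \citet{merigot}.

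\section{Discussion}

We asked how much geometry the uniqueness theorem of \citet{hauschultz} takes. It takes one fact, that normal vectors have nonpositive inner product with tangent vectors, and one use of Cauchy--Schwarz. The triangle, the trigonometry, the argument by contradiction and the dual cone lemma can all be removed, as can the spheres of the alternative route. Neither smoothness, closedness nor finite dimension enters.

The gain over Federer's arguments is more modest. We remove their hypotheses and their preliminary steps, and so obtain the pointwise statement, but we do not shorten the underlying estimate and claim no new inequality. Section~\ref{sec:two} suggests that little is left to remove there, since any proof of Theorem~\ref{thm:main} also yields the one inequality we used.

\begin{thebibliography}{9}

\bibitem[Aamari et~al.(2019)]{aamari}
E.~Aamari, J.~Kim, F.~Chazal, B.~Michel, A.~Rinaldo and L.~Wasserman.
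Estimating the reach of a manifold.
\emph{Electronic Journal of Statistics}, 13:1359--1399, 2019.

\bibitem[Attali et~al.(2007)]{attali}
D.~Attali, H.~Edelsbrunner and Y.~Mileyko.
Weak witnesses for Delaunay triangulations of submanifolds.
In \emph{ACM Symposium on Solid and Physical Modeling}, pages 143--150, 2007.

\bibitem[Cifuentes et~al.(2018)]{cifuentes}
D.~Cifuentes, K.~Ranestad, B.~Sturmfels and M.~Weinstein.
Voronoi cells of varieties.
arXiv:1811.08395, 2018.

\bibitem[Clarke et~al.(1998)]{clarke}
F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern and P.~R. Wolenski.
\emph{Nonsmooth Analysis and Control Theory}.
Springer, 1998.

\bibitem[Federer(1959)]{federer}
H.~Federer.
Curvature measures.
\emph{Transactions of the American Mathematical Society}, 93:418--491, 1959.

\bibitem[Hauschultz et~al.(2022)]{hauschultz}
H.~Hauschultz, R.~B. Palm, P.~Moreno-Mu\~noz, N.~S. Detlefsen, A.~A. du~Plessis and S.~Hauberg.
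Is an encoder within reach?
arXiv:2206.01552, 2022.

\bibitem[Kolasi\'nski et~al.(2012)]{kolasinski}
S.~Kolasi\'nski, P.~Strzelecki and H.~von~der~Mosel.
Characterizing $W^{2,p}$ submanifolds by $p$-integrability of global curvatures.
arXiv:1203.4688, 2012.

\bibitem[M\'erigot(2010)]{merigot}
Q.~M\'erigot.
Size of the medial axis and stability of Federer's curvature measures.
arXiv:1001.2961, 2010.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Sets that are not manifolds}

Let $\M\subset\R^D$ be any set and let $\x\in\M$. Following \citet{federer}, the tangent cone $T_\x\M$ consists of $\zero$ and all positive multiples of limits of $(\y_k-\x)/\norm{\y_k-\x}$, where $\y_k\in\M\setminus\{\x\}$ and $\y_k\to\x$. The normal cone is
\begin{align*}
N_\x\M=\{\w\in\R^D:\inner{\w}{\tv}\le0\text{ for all }\tv\in T_\x\M\}.
\end{align*}
Define $R$ and $r_N$ by \eqref{eq:R}. The proofs of Theorem~\ref{thm:main} and Lemma~\ref{lem:stable} use only \eqref{eq:R} and the inequality $\inner{\w}{\tv}\le0$, which now holds by definition. Both therefore apply word for word. This gives the extension of the theorem in the appendix of \citet{hauschultz}.

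One could instead keep $\norm{P_{N_\x\M}(\y-\x)}$ in the denominator of $R$, reading $P_{N_\x\M}$ as the nearest point map of the closed convex cone $N_\x\M$. The theorem holds under this reading too. Take $\x=\zero$, $\pv=P_{N_\x\M}\,\y$ and $\tv=\y-\pv$. For normal $\w$ and $s>0$, the vector $\pv+s\w$ lies in the cone, so $\norm{\tv-s\w}^2\ge\norm{\tv}^2$. Expanding, dividing by $s$ and letting $s\to0$ gives $\inner{\w}{\tv}\le0$. As $\norm{\y-\tv}=\norm{\pv}$, the chain \eqref{eq:chain} holds with this $\tv$ whenever $\y\ne\zero$ and $\norm{\w}<R(\zero,\y)$.

\end{document}
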